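# The Complexity of Smallest Winning Committees under Arbitrary Threshold Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a threshold rule, a voter accepts a committee of size $k$ if she approves at least $t(k)$ of its members, and the committees accepted by the most voters win. Faliszewski, Slinko, and Talmon settled the complexity of three such rules. We give a lower bound for every polynomial-time computable $t$ with $1\le t(k)\le k$. For an explicit function $\kappa_t$, a smallest winning committee in an election with $N$ voters and candidates in total has at most $\kappa_t(N)$ members, and finding one is at least as hard as finding cliques of size $\kappa_t(N)$ in $N$-vertex graphs. This determines for which $t$ the problem is polynomial (if FPT $\ne$ W[1]) and for which it is NP-hard (if SAT needs time $2^{\ell^{\Omega(1)}}$ at all large lengths $\ell$). In particular, the majority threshold $k/2$ stays NP-hard when lowered by $O(\sqrt{k\log k})$. When it is lowered by $\omega(\sqrt{k\log k})$, but by at most $k^{1-\varepsilon}$, winners can be found in time $2^{N^{o(1)}}$.

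## 1 Introduction

We consider approval elections in which the ballots decide both who is elected and how many seats there are (see Kilgour [11]). The threshold rules of Fishburn and Pekeč [8] are a natural family for this task. A voter accepts a committee if she approves sufficiently many of its members, and a function $t$ says how many are sufficient for each committee size.

Faliszewski, Slinko, and Talmon [7] examined three choices of $t$. For $t(k)=1$, some winning committee is easy to find, but finding a smallest one is NP-hard. For $t(k)=k/2$, finding any winning committee is NP-hard. For $t(k)=k$, both tasks are easy. They also gave FPT algorithms for linear $t$. Earlier, Alon et al. [2] had obtained NP-completeness, parameterized results, and size bounds for a closely related problem with the strict majority threshold. We ask how far the hardness results extend.

### 1.1 When Is a Large Committee Needed?

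Suppose that a voter approves exactly $t(k)$ members of a committee of size $k$, and we replace the committee by a random subcommittee of size $j$. If she rejects the subcommittee with probability below $1/n$, where $n$ is the number of voters, then some subcommittee loses no voter at all. In that case an algorithm may ignore size $k$. This is the sampling argument that Althöfer [3] and Lipton and Young [12] used to find sparse strategies in games.

We show that, up to a polynomial change in the size of the election, this is the only reason why a size can be ignored. Moreover, every size $k$ that cannot be ignored lets the election encode the search for a $k$-clique.

### 1.2 Our Contribution

Our results concern polynomial-time computable functions $t$ with $1\le t(k)\le k$.

1. We determine, up to a polynomial in this number and in $k$, how many voters it takes to make the smallest winning committee have size $k$ (Section 3).
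2. We derive a deterministic reduction from Clique that works for every $t$. Under the assumptions stated in Section 2, it yields exact criteria for the search for a smallest winner to be polynomial and to be NP-hard. For nondecreasing $t$, we also determine when *some* winner can be found in polynomial time (Section 4).
3. We apply the criteria to nearly linear thresholds. The hardness of $k/2$ survives a slack of $O(\sqrt{k\log k})$, and this order is optimal unless SAT has subexponential algorithms. Simple rules such as $k/2-k^{3/4}$ have intermediate complexity under the same assumptions (Section 5).

The main technical step is an explicit family of ballots that attains the large deviations of random ballots (Lemma 2). One of its cases follows Rabani and Shpilka [13] in hashing coordinates into buckets and choosing a sign for each bucket; see also Bhaskara, Desai, and Srinivasan [5]. Their constructions concern product distributions. We need sets of one exact size, and we must compare arbitrary integer vectors with 0/1 vectors.

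Alimi et al. [1] and Zhou et al. [14] prove hardness for threshold objectives on intervals. There the size bound and the demands are part of the input, so committees of different sizes do not face different thresholds. We know of no earlier classification of threshold functions.

## 2 Preliminaries

An election has a set $C$ of $m$ candidates and a list of $n$ voters, each identified with the set of candidates she approves. We put $N=m+n$. Committees are nonempty subsets of $C$. We write $[k]=\{1,\dots,k\}$, and for a vector $x$ we write $x(T)=\sum_{i\in T}x_i$.

A *threshold function* is an integer-valued function $t$ with $1\le t(k)\le k$, computable in time polynomial in $k$. It is fixed and is not part of the input. Its *tolerance* is $d(k)=k-t(k)$. In examples, parameters are rational, and values are rounded up and raised to 1 if necessary.

**$t$-Threshold.** Voter $v$ accepts committee $S$ if $|S\cap v|\ge t(|S|)$. The winners are the committees accepted by the greatest number of voters.

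A committee is *unanimous* if all voters accept it. The problem **Winner** asks for some winning committee, and **Smallest-Winner** asks for one of minimum size.

The problem Clique asks whether a graph $G$ has $h$ pairwise adjacent vertices. It is NP-complete, and W[1]-complete for the parameter $h$ [6]. We use FPT $\ne$ W[1] to exclude polynomial-time algorithms. To exclude NP-hardness we use the following assumption.

**(H)** There is $\delta>0$ such that every algorithm for SAT, for all large $\ell$, takes more than $2^{\ell^\delta}$ steps on some formula of length at most $\ell$.

Let $\mathrm{Hyp}(k,a,b)$ be the size of the intersection of an $a$-subset and a $b$-subset of $[k]$, one fixed and the other uniformly random. Such a variable $Y$ has mean $\mu=ab/k$. For $\lambda\ge0$ and $r>\mu$ it satisfies the Chernoff bounds [9; 10, Chapter 2]

$$
\Pr[Y\le\mu-\lambda]\le e^{-\frac{\lambda^2}{2\mu}},\qquad
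\Pr[Y\ge\mu+\lambda]\le e^{-\frac{\lambda^2}{2(\mu+\lambda/3)}},\qquad
\Pr[Y\ge r]\le\Big(\frac{e\mu}{r}\Big)^{r}. \tag{1}
$$

For $1\le j<k$, define

$$
p(k,j)=\Pr[\mathrm{Hyp}(k,t(k),j)<t(j)],\qquad \pi(k)=\min_{1\le j<k}p(k,j),
$$

and let $\pi(1)=1$. Our classification is in terms of

$$
\kappa(N)=\kappa_t(N)=\max\{k\le N:\ \pi(k)\ge 1/N\}.
$$

This function is nondecreasing and computable in time polynomial in $N$. We say that $\kappa$ *grows polynomially* if, for some $\eta>0$, we have $\kappa(N)\ge N^\eta$ for all large $N$.

The least value of $\mathrm{Hyp}(k,t(k),j)$ is $\max(0,j-d(k))$. Hence

$$
\pi(k)>0\iff d(j)<d(k)\ \text{ for all } j<k. \tag{2}
$$

In particular, $\kappa$ is bounded if and only if $d$ is bounded.

## 3 Sizes of Smallest Winning Committees

We begin with the sampling argument.

**Proposition 1.** *If a smallest winning committee in an election with $n$ voters has size $k$, then $n\ge1/\pi(k)$. In particular, $k\le\kappa(N)$.*

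*Proof.* Let $S$ be such a committee, and suppose that $p(k,j)<1/n$ for some $j<k$. A voter who accepts $S$ approves at least $t(k)$ of its members, so she rejects a random $j$-subset of $S$ with probability at most $p(k,j)$. By the union bound, some $j$-subset is accepted by all voters who accept $S$. It is a smaller winner, a contradiction. ∎

For the converse we need a small family of ballots that defeats all smaller committees at once.

**Lemma 2.** *Given integers $1\le a\le k/2$ and $L\ge\log_2k$, one can construct in time $2^{O(L)}$ a family $\mathcal U$ of $a$-subsets of $[k]$ with the following property. Let $z\in\mathbb Z^k$ have sum $b$, where $1\le b\le k/2$. Let $Y=\mathrm{Hyp}(k,a,b)$, and let $r$ be an integer.*

1. *If $\Pr[Y\le r]\ge e^{-L}$, then $z(U)\le r$ for some $U\in\mathcal U$.*
2. *If $\Pr[Y\ge r]\ge e^{-L}$, then $z(U)\ge r$ for some $U\in\mathcal U$.*

*Proof.* Arrange $[k]$ on a cycle, and call a set of consecutive elements an *arc*. We repeatedly use the following averaging fact. If a cycle of length $w'$ has total weight $Z$ and $0\le w\le w'$, then some arc of length $w$ has weight at least $wZ/w'$, and some such arc has weight at most $wZ/w'$.

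The family $\mathcal U$ contains all arcs of length $a$ and all sets of the following two kinds.

**Matching sets.** Let $B$ be the power of two with $200L\le B<400L$. Fix a pairwise independent family of maps $g:[a]\to[B]$ and a 4-wise independent family of maps $s:[a]\to\{\pm1\}$, both with uniform marginals. Polynomials of degree at most three over a field of characteristic two give such families of size $(kB)^{O(1)}$.

For each arc $W$ of length $2a$, fix a partition of the edges of the complete graph on $W$ into perfect matchings, as in a round-robin tournament. Choose $W$, one of its matchings $(u_1,u'_1),\dots,(u_a,u'_a)$, maps $g$ and $s$, and a vector $\theta\in\{\pm1\}^B$. The resulting set contains $u_i$ if $s(i)\theta_{g(i)}=1$, and $u'_i$ otherwise.

**Block sets.** Choose integers $1\le\ell\le k$ and $0\le q\le Q$ such that

$$
f:=a-q\ell\ge0,\qquad f+Q\ell\le k,\qquad \binom Qq\le2^{cL},
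$$

where $c$ is a sufficiently large absolute constant. Choose an arc $W$ of length $f+Q\ell$ and close it into a cycle. Choose an arc $J$ of length $f$ in this cycle, and cut $W\setminus J$ into $Q$ consecutive blocks of length $\ell$. The resulting sets consist of $J$ and any $q$ blocks.

All these sets have size $a$ and can be listed in time $2^{O(L)}$. Now fix $z$, and let $\mu=ab/k$. Note that $\mu\le a/2$.

**Case 1: $\mu\ge800L$.** Put $\lambda=2\sqrt{\mu L}$, so that $\lambda\le\mu/2$. By (1), each of the events $Y\le\mu-\lambda$ and $Y\ge\mu+\lambda$ has probability below $e^{-L}$. It therefore suffices to find a set of weight at most $\mu-\lambda$ and a set of weight at least $\mu+\lambda$.

We claim that if an arc $W$ of length $2a$ satisfies $\mu\le z(W)\le3\mu$, then one of its matching sets has weight at least $z(W)/2+\lambda$, and another has weight at most $z(W)/2-\lambda$.

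The mean of $z$ on $W$ is $\rho=z(W)/(2a)\le3/4$. For each $u\in W$, the mean of $|z_u-z_{u'}|$ over $u'\in W$ is at least $|z_u-\rho|$. This is at least $\min(\rho,1-\rho)$, because $z_u$ is an integer. Omitting $u'=u$ does not decrease the mean. Thus, for one of the matchings, the differences $y_i=z_{u_i}-z_{u'_i}$ satisfy

$$
D:=\sum_{i}|y_i|\ \ge\ a\min(\rho,1-\rho)\ \ge\ \mu/2\ \ge\ B.
$$

Choose $g$ and $s$ independently at random. For $\beta\in[B]$, let $Z_\beta=\sum_{g(i)=\beta}s(i)y_i$, and let $M_\beta$ be the number of nonzero terms in this sum. For fixed $g$, 4-wise independence gives $\mathbb E Z_\beta^4\le3(\mathbb E Z_\beta^2)^2$. Hölder's inequality (the fourth moment method [4]) and the Cauchy–Schwarz inequality then give, whenever $M_\beta>0$,

$$
\mathbb E_s|Z_\beta|\ \ge\ \Big(\frac13\sum_{g(i)=\beta}y_i^2\Big)^{1/2}\ \ge\ \frac{\sum_{g(i)=\beta}|y_i|}{\sqrt{3M_\beta}}.
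$$

At most $D$ of the $y_i$ are nonzero, so $\mathbb E M_{g(i)}\le1+D/B\le2D/B$. By Jensen's inequality,

$$
\mathbb E\sum_\beta|Z_\beta|\ \ge\sum_{i:\,y_i\ne0}\frac{|y_i|}{\sqrt{3\,\mathbb E M_{g(i)}}}\ \ge\ \sqrt{\frac{DB}{6}}\ \ge\ \sqrt{\frac{200\mu L}{12}}\ \ge\ 2\lambda .
$$

Fix $g$ and $s$ with $\sum_\beta|Z_\beta|\ge2\lambda$. The set given by $\theta$ has weight $z(W)/2+\frac12\sum_\beta\theta_\beta Z_\beta$. Taking $\theta$ to agree with the signs of the $Z_\beta$, or to oppose them, proves the claim.

Now take an arc $W$ of length $2a$ with $z(W)\ge2\mu$. If $z(W)>3\mu$, one of its halves has weight above $3\mu/2\ge\mu+\lambda$. Otherwise the claim gives a set of weight at least $\mu+\lambda$. Similarly, take $W$ with $z(W)\le2\mu$. If $z(W)<\mu$, one of its halves has weight below $\mu/2\le\mu-\lambda$. Otherwise the claim gives a set of weight at most $\mu-\lambda$.

**Case 2: $\mu<800L$, statement 1.** Here $r\ge0$, so it suffices to find $U$ with $z(U)\le0$. Let

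$$
\rho=b/k,\qquad \ell=\lfloor1/(2\rho)\rfloor,\qquad q=\lfloor a/\ell\rfloor,\qquad Q=2q.
$$

Then $f<\ell$ and $f+Q\ell\le2a\le k$. Also $\ell\ge1/(4\rho)$, so $q\le4\mu$ and $\binom Qq=2^{O(L)}$. These parameters are therefore allowed.

Choose $W$ with $z(W)\le\rho(f+2q\ell)<q+1$, and then $J$ with $z(J)\le\rho f<1$. By integrality, $z(W)\le q$ and $z(J)\le0$. Let $U$ consist of $J$ and the $q$ lightest blocks. If none of these blocks has positive weight, then $z(U)\le0$. Otherwise each of the $q$ omitted blocks has weight at least 1, and $z(U)\le z(W)-q\le0$.

**Case 3: $\mu<800L$, statement 2.** If $r\le\mu$, an arc of length $a$ suffices. Otherwise $\mu<r\le\min(a,b)$. Let $\ell=\lfloor a/r\rfloor$ and $q=r$, and let $Q$ be the largest integer with $f+Q\ell\le kr/b$. Since $a<kr/b\le k$, we have $Q\ge r$ and $f+Q\ell\le k$.

By (1), $(r/(e\mu))^r\le e^L$. Hence $r\le\max(e^2\mu,L)=O(L)$. Since $\ell\ge a/(2r)$, we have $Q\le2r^2/\mu$, and

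$$
\binom Qr\le\Big(\frac{2er}{\mu}\Big)^r\le(2e^2)^re^L=2^{O(L)}.
$$

So these parameters are allowed too.

The average weight of an arc of length $f+Q\ell$ exceeds $r-\ell b/k\ge r-\mu/r>r-1$. Thus we can choose $W$ with $z(W)\ge r$, and then $J$ with $z(J)\ge0$. Let $U$ consist of $J$ and the $r$ heaviest blocks. If all these blocks have positive weight, then $z(U)\ge r$. Otherwise no omitted block has positive weight, and $z(U)\ge z(W)\ge r$. ∎

In the next theorem, think of $[k]$ as a set of seats, and of $x_i$ as the number of committee members who were nominated for seat $i$.

**Theorem 3.** *Let $k\ge2$ and $\pi(k)>0$. In time $(k/\pi(k))^{O(1)}$ one can construct a family $\mathcal T$ of $t(k)$-subsets of $[k]$, containing all arcs of length $t(k)$, with the following property. If a nonnegative integer vector $x$ has sum $j\in[k]$ and satisfies $x(T)\ge t(j)$ for all $T\in\mathcal T$, then $x=(1,\dots,1)$.*

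*Proof.* Let $\tau=t(k)$. By (2), $\tau<k$. Apply Lemma 2 with $a=\min(\tau,k-\tau)$ and $L=\lceil\log_2(k/\pi(k))\rceil$. For each $U\in\mathcal U$, put into $\mathcal T$ the set $T=U$ if $\tau\le k/2$, and the set $T=[k]\setminus U$ otherwise. Also add all cyclic rotations of $\{1,\dots,\tau\}$ and of $\{1,\dots,\tau-1,\tau+1\}$.

Suppose first that $j<k$. Let $z=x$ if $j\le k/2$, and $z=(1,\dots,1)-x$ otherwise. Then $z$ has sum $b=\min(j,k-j)$. We have $x(T)=A(z(U))$, where $A(y)$ is given by this table:

| | $j\le k/2$ | $j>k/2$ |
|---|---|---|
| $\tau\le k/2$ | $y$ | $\tau-y$ |
| $\tau>k/2$ | $j-y$ | $j-a+y$ |

Let $Y=\mathrm{Hyp}(k,a,b)$. Applying the same identity to a 0/1 vector with sum $j$ and a random $U$ shows that $A(Y)$ is distributed as $\mathrm{Hyp}(k,\tau,j)$. So the event $A(Y)<t(j)$ has probability $p(k,j)\ge e^{-L}$. This event has the form $Y\le r$ or $Y\ge r$. Lemma 2 therefore gives $T\in\mathcal T$ with $x(T)<t(j)$, a contradiction.

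Hence $j=k$. The average of $x(T)$ over the rotations of a $\tau$-set is $\tau$. Since no set of $\mathcal T$ has weight below $\tau$, all the rotations that we added have weight exactly $\tau$. Comparing the two sets under the same rotation shows that neighboring entries of $x$ are equal. So all entries equal 1. ∎

Taking $[k]$ as the candidates and $\mathcal T$ as the voters gives an election whose only winner is $[k]$. Together with Proposition 1, this shows that the number of voters needed for a smallest winner of size $k$ lies between $1/\pi(k)$ and $(k/\pi(k))^{O(1)}$.

## 4 General Threshold Rules

Theorem 3 forces a unanimous committee of size at most $k$ to fill each seat exactly once. We can thus use the seats as variables.

**Theorem 4.** *Given a graph $G$ and integers $2\le h\le k$ with $\pi(k)>0$, one can construct in time $(|G|\,k/\pi(k))^{O(1)}$ an election that has a unanimous committee of size at most $k$ if and only if $G$ has an $h$-clique. If, in addition, $h\le d(k)$ and $t(j)>t(k)$ for all $j>k$, then no larger committee is unanimous.*

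*Proof.* Let $\tau=t(k)$, and recall that $\tau\le k-1$. The candidates form disjoint classes $C_1,\dots,C_k$. For $i\le h$ we let $C_i=\{i\}\times V(G)$, and every other class has one candidate. There are two groups of voters.

1. For each $T$ in the family $\mathcal T$ of Theorem 3, a *seat voter* approves $\bigcup_{i\in T}C_i$.
2. For all $i<i'\le h$ and all vertices $u,u'$ that are equal or nonadjacent, a *conflict voter* approves $C_i\setminus\{(i,u)\}$, $C_{i'}\setminus\{(i',u')\}$, and all candidates from some $\tau-1$ other classes.

Apply Theorem 3 to $x_i=|S\cap C_i|$. A committee $S$ of size at most $k$ is accepted by all seat voters if and only if it has exactly one member in each class. A conflict voter rejects such a committee if and only if it contains both $(i,u)$ and $(i',u')$. So it is unanimous exactly when its members from the first $h$ classes name a clique.

If $h\le d(k)$, the last $\tau$ classes are singletons. Their indices form an arc, so some seat voter approves only $\tau$ candidates. She rejects every committee whose threshold exceeds $\tau$. ∎

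We now obtain our main result.

**Theorem 5.** *Let $t$ be any threshold function.*

1. *Smallest-Winner can be solved in time $m^{\kappa(N)}N^{O(1)}$.*
2. *Clique, restricted to instances with $h\le\kappa(|V(G)|)$, reduces to Smallest-Winner in polynomial time.*
3. *If $k-t(k)$ is bounded, then Smallest-Winner is solvable in polynomial time. Otherwise it is not, unless FPT $=$ W[1].*
4. *If $\kappa$ grows polynomially, then Smallest-Winner is NP-hard. Otherwise, assuming (H), it is not NP-hard, even under Turing reductions.*

*Proof.* (1) By Proposition 1, it suffices to try all committees of size at most $\kappa(N)$.

(2) We may assume that $h\ge2$. Apply Theorem 4 with $k=\kappa(|V(G)|)$, for which $k/\pi(k)\le|V(G)|^2$. The graph has an $h$-clique if and only if a smallest winner is unanimous and has size at most $k$.

(3) If $d$ is bounded, so is $\kappa$, and we use (1). Otherwise, given $h\ge2$, compute the least $N_h$ with $\kappa(N_h)\ge h$, add $N_h$ isolated vertices to $G$, and use (2). A polynomial-time algorithm for Smallest-Winner would then put Clique in FPT.

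(4) If $\kappa$ grows polynomially, then $N_h=h^{O(1)}$, and the same reduction runs in polynomial time.

Suppose that $\kappa$ does not grow polynomially, but SAT reduces to Smallest-Winner. There is a constant $c$ such that, on formulas of length at most $\ell$, the reduction uses only elections with at most $\ell^c$ voters and candidates in total. For every $\eta>0$ there are infinitely many $N$ with $\kappa(N)<N^\eta$. For a large such $N$, put $\ell=\lfloor N^{1/c}\rfloor$. By (1), all formulas of length at most $\ell$ are decided in time $N^{O(N^\eta)}\le2^{\ell^{2c\eta}}$. For $\eta=\delta/(2c)$ this contradicts (H). ∎

Finding some winner can be easier than finding a smallest one, as $t(k)=1$ shows. Among nondecreasing functions, only the bounded ones become polynomial in this way.

**Theorem 6.** *Let $t$ be a nondecreasing threshold function.*

1. *If $t(k)$ or $k-t(k)$ is bounded, then Winner is solvable in polynomial time. Otherwise it is not, unless FPT $=$ W[1].*
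2. *Suppose that $\kappa$ grows polynomially and that, for some $\varepsilon>0$, we have $k^\varepsilon\le t(k)\le k-k^\varepsilon$ for all large $k$. Then deciding whether a unanimous committee exists is NP-complete, and so Winner is NP-hard.*

*Proof.* If $t$ is bounded, it is constant from some $k_0$ on. A committee of size at least $k_0$ then does no better than $C$, so it suffices to try $C$ and the committees of size below $k_0$. Bounded tolerance is covered by Theorem 5.

Let $t$ be unbounded. For $k\ge2$, let $K$ be the largest integer with $t(K)=t(k)$. We claim that

$$
\pi(K)\ge\min(\pi(k),1/K). \tag{3}
$$

Mark $t(k)$ elements of $[k]$. For $j<k$, the intersection of a random $j$-subset of $[K]$ with $[k]$ can be extended to a uniformly random $j$-subset of $[k]$. Hence $p(K,j)\ge p(k,j)$. For $k\le j<K$ we have $t(j)=t(K)$, so missing one marked element already causes rejection. Hence $p(K,j)\ge1/K$. This proves (3).

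(1) Suppose that $d$ is also unbounded. Given $h\ge2$, let $k$ be the least integer with $d(k)\ge h$. By (2) and (3), $\pi(K)>0$, and clearly $d(K)\ge h$. Theorem 4, applied to $K$, gives an election that has a unanimous committee if and only if $G$ has an $h$-clique. Any winner reveals whether a unanimous committee exists, and $K$ depends only on $h$.

(2) Given $h$, put $k=\kappa(M)$ for a sufficiently large $M=h^{O(1)}$, so that $k^\varepsilon\ge h$. Then $d(K)\ge K^\varepsilon\ge h$ and $K^\varepsilon\le t(K)=t(k)\le M$. By (3), the same reduction now takes polynomial time. Membership in NP is clear. ∎

## 5 Nearly Linear Threshold Rules

The three functions studied in [7] have slopes $0$, $1/2$, and $1$. We now consider perturbations of all linear functions. We first need a lower bound on $p(k,j)$.

**Lemma 7.** *Let $j<k$ and $d(j)<d(k)$. Put $\Delta=\max(0,\ j\,t(k)/k-t(j)+1)$. Then*

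$$
p(k,j)\ \ge\ \frac1{(k+1)^2}\exp\Big(-\frac{\Delta^2k^3}{t(k)\,d(k)\,j\,(k-j)}\Big).
$$

*Proof.* Write $\tau=t(k)$, $d=d(k)$, $\rho=j/k$, and $s=t(j)-1$. If $\Delta=0$, the mean of $\mathrm{Hyp}(k,\tau,j)$ is at most $s$, and Markov's inequality gives $p(k,j)\ge1/(s+1)\ge1/k$.

Otherwise $\max(0,j-d)\le s<\rho\tau$, so $s$ is a possible value of this variable. We use the standard estimate $e^{uH(i/u)}/(u+1)\le\binom ui\le e^{uH(i/u)}$, where $H$ is the binary entropy in nats. It gives

$$
p(k,j)\ \ge\ \frac{\binom\tau s\binom d{j-s}}{\binom kj}\ \ge\ \frac1{(k+1)^2}\exp\Big(-\tau\,\mathrm{KL}\big(\rho-\tfrac\Delta\tau\,\big\|\,\rho\big)-d\,\mathrm{KL}\big(\rho+\tfrac\Delta d\,\big\|\,\rho\big)\Big),
$$

where $\mathrm{KL}$ is the binary relative entropy. The inequality $\mathrm{KL}(u\|\rho)\le(u-\rho)^2/(\rho(1-\rho))$ completes the proof. ∎

**Theorem 8.** *Let $t$ be a threshold function with $t(k)=\alpha k+O(k^{1-\varepsilon})$, where $0\le\alpha\le1$ and $\varepsilon>0$.*

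1. *If $\alpha=0$, then Smallest-Winner is NP-hard.*
2. *If $0<\alpha<1$ and $t(k)\ge\alpha k-O(\sqrt{k\log k})$, then Smallest-Winner is NP-hard. If $t$ is also nondecreasing, then Winner is NP-hard.*
3. *If $0<\alpha<1$ and $t(k)\le\alpha k-\omega(\sqrt{k\log k})$, or if $\alpha=1$, then Smallest-Winner is solvable in time $2^{N^{o(1)}}$.*

*Proof.* We may assume that $\varepsilon\le1/3$. For (1) and (2) we find, for every large $M$, a size $k\le M$ with $k=M^{\Omega(1)}$ and $\pi(k)\ge M^{-O(1)}$. Since $\kappa$ is nondecreasing, it then grows polynomially, and Theorems 5 and 6 apply. We write $\tau=t(k)$.

(1) Let $k$ be the least minimizer of $t(j)/j$ over $j\in[M]$. From $1/k\le t(M)/M$ we get $k=\Omega(M^\varepsilon)$. For $j<k$ we have $k\,t(j)\ge j\tau+1$, so Markov's inequality gives

$$
p(k,j)\ge1-\frac{j\tau}{k\,t(j)}\ge\frac1{k^2}.
$$

(2) Choose $c\ge0$ such that $t(j)\ge\alpha j-c\sqrt{j\ln j}$ for all $j$. Put $\Lambda=(c+1)\sqrt{\ln M}$, and let $k$ minimize

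$$
R(j)=\frac{t(j)}{j}+\frac{\Lambda}{\sqrt j}
$$

over $j\in[M]$. We have $\alpha+k^{-1/2}\le R(k)\le R(M)=\alpha+O(M^{-\varepsilon})$. Hence $k=\Omega(M^{2\varepsilon})$ and, for large $M$, $R(k)<1$. Both $t(k)$ and $d(k)$ are $\Theta(k)$.

For $j<k$, the inequality $R(j)\ge R(k)$ gives

$$
\frac{j\tau}k-t(j)\ \le\ \Lambda\sqrt j\,\big(1-\sqrt{j/k}\big)\ \le\ \Lambda\sqrt j\,\frac{k-j}k. \tag{4}
$$

It follows that $\tau-t(j)\le(k-j)R(k)<k-j$, that is, $d(j)<d(k)$. So Lemma 7 applies. By (4) and $j(k-j)/k\ge1/2$, the fraction in its exponent is $O(\Lambda^2+1)=O(\log M)$. Thus $\pi(k)\ge M^{-O(1)}$.

(3) It suffices to show that $\pi(k)\le k^{-\omega(1)}$, because then $\kappa(N)=N^{o(1)}$ and Theorem 5 applies.

For $0<\alpha<1$, take $j=\lfloor k^\varepsilon\rfloor$. The mean of $\mathrm{Hyp}(k,\tau,j)$ is $\alpha j+O(1)$, which exceeds $t(j)$ by $\omega(\sqrt{j\log j})$. The first bound in (1) gives $p(k,j)\le j^{-\omega(1)}=k^{-\omega(1)}$.

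Let $\alpha=1$. If $d$ is bounded, then $\pi(k)=0$ for large $k$. Otherwise, for any integer $A$, fix $j$ with $d(j)\ge A$. Rejection requires at least $A$ of the $j$ sampled members to be among the $d(k)$ disapproved ones. Hence $p(k,j)\le2^j(d(k)/k)^A=O(k^{-\varepsilon A})$. ∎

For a slack that is a power of $k$ beyond this boundary, we can determine $\kappa$ up to a constant factor.

**Proposition 9.** *Let $t(k)=\max(1,\lceil k/2-k^\gamma\rceil)$ for a rational $\gamma\in(1/2,1)$, and let $c=1/(2\gamma-1)$. Then $\kappa(N)=\Theta(\log^cN)$. Smallest-Winner is solvable in time $N^{O(\log^cN)}$, and Clique with $h\le\log^c|V(G)|$ reduces to Winner in polynomial time.*

*Proof.* For large $k$ and $j=\lfloor k/2\rfloor$, we have $j\,t(k)/k-t(j)\ge j^\gamma-jk^{\gamma-1}-1=\Omega(k^\gamma)$. By (1), $\pi(k)\le\exp(-\Omega(k^{2\gamma-1}))$. Hence $\kappa(N)=O(\log^cN)$, which gives the algorithm.

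The function $t$ is nondecreasing and grows by at most 1 over any two steps. Call $k$ a *step end* if $t(k+1)>t(k)$. Consecutive step ends are at bounded distance. If $k$ is a large step end, then $t(k-1)=t(k)$. As $d$ is nondecreasing, this gives $d(j)<d(k)$ for all $j<k$. Moreover,

$$
\frac{j\,t(k)}k-t(j)\ \le\ j^\gamma\big(1-(j/k)^{1-\gamma}\big)+1\ \le\ j^\gamma\,\frac{k-j}k+1 .
$$

Lemma 7 now gives $\pi(k)\ge\exp(-O(k^{2\gamma-1}))$, so $\kappa(N)=\Omega(\log^cN)$.

For the reduction, take a sufficiently large step end $k$ with $2h\le k\le2h+O(1)$. Then $d(k)\ge h$ and $1/\pi(k)=|V(G)|^{O(1)}$, and we apply Theorem 4. ∎

Table 1 collects some consequences of Theorems 5, 6, and 8 and of Proposition 9.

| $t(k)$ | $\kappa(N)$ | Smallest-Winner | Winner |
|---|---|---|---|
| $1$ | $N^{\Omega(1)}$ | NP-hard [7] | P [7] |
| $k^\beta$ | $N^{\Omega(1)}$ | NP-hard | NP-hard |
| $k/2-k^\gamma$ | $\Theta(\log^{1/(2\gamma-1)}N)$ | intermediate | intermediate |
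| $k/2-c\sqrt{k\log_2k}$ | $N^{\Omega(1)}$ | NP-hard | NP-hard |
| $k/2$ | $N^{\Omega(1)}$ | NP-hard [7] | NP-hard [7] |
| $k-k^\beta$ | $N^{o(1)}$, unbounded | intermediate | intermediate |
| $k-c$ | $O(1)$ | P | P |

*Table 1. Here $0<\beta<1$, $1/2<\gamma<1$, and $c\ge0$. "Intermediate" means not polynomial unless FPT $=$ W[1], and not NP-hard unless SAT is solvable in time $2^{\ell^{o(1)}}$.*

## 6 Conclusion and Further Research

For every threshold function, one probability, $\pi(k)$, governs how many voters are needed to force a smallest winning committee of size $k$. Whenever that size can be forced, the election can also encode a $k$-clique problem. This gives the conditional classification of Theorem 5 and locates the limit of the NP-hardness of the majority threshold at a slack of order $\sqrt{k\log k}$.

Two questions remain open. For Winner, our NP-hardness criterion assumes that $t$ is nondecreasing and stays polynomially far from both $0$ and $k$, and a criterion without these assumptions would have to account for larger committees too. Also, sampling says nothing about *largest* winning committees, whose classification seems to need a different invariant.

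## References

[1] M. Alimi, T. Mömke, A. Popa, and M. Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.

[2] N. Alon, R. Bredereck, J. Chen, S. Kratsch, R. Niedermeier, and G. J. Woeginger. How to put through your agenda in collective binary decisions. *ACM Transactions on Economics and Computation*, 4(1), 2015.

[3] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

[4] B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26(4), 1997.

[5] A. Bhaskara, D. Desai, and S. Srinivasan. Optimal hitting sets for combinatorial shapes. *Theory of Computing*, 9, 2013.

[6] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[7] P. Faliszewski, A. Slinko, and N. Talmon. The complexity of multiwinner voting rules with variable number of winners. arXiv:1711.06641, 2017.

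[8] P. C. Fishburn and A. Pekeč. Approval voting for committees: Threshold approaches. Manuscript, 2004.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[11] D. M. Kilgour. Approval elections with a variable number of winners. *Theory and Decision*, 81, 2016.

[12] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *Proceedings of STOC*, 1994.

[13] Y. Rabani and A. Shpilka. Explicit construction of a small ε-net for linear threshold functions. *SIAM Journal on Computing*, 39(8), 2010.

[14] M. Zhou, Y. Ran, L. Zhao, X. Tu, and Z. Zhang. Partial interval multicover is NP-complete even for unit intervals. arXiv:2610.41182, 2026.
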